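# On the Worst-Case Size of Asymptotically Optimal Interval MDP Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states an interval MDP (IMDP) abstraction needs to bound a finite-horizon satisfaction probability within $\varepsilon$. The setting is that of Gracia and Lahijanian: Lipschitz dynamics, here on $\mathbb R^n$, a bounded transition density, and one partition for all time steps. They proved that set-valued MDP (SMDP) abstractions converge under refinement while one IMDP construction does not, and made no claim about the IMDP class. We show that IMDPs with the tightest intervals converge on suitable partitions, but at exponential cost. For regions of interest with regular boundaries and a fixed horizon of at least three, the worst-case size is $\exp(\Theta(\varepsilon^{-2}))$ for additive noise, whatever the shape of the cells. It is $\exp(\varepsilon^{-\max\{2,n\}+o(1)})$ for general dynamics on rectangular partitions. SMDPs need only $O(\varepsilon^{-n})$ states. The first lower bound already holds for stable scalar linear systems, a three-step reach-avoid task and a single initial state.

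## I. Introduction

An uncertain MDP abstraction of a stochastic system returns a lower and an upper bound on the probability of meeting a specification. When the bounds are too far apart, the partition is refined. Gracia and Lahijanian [1] proved that refinement closes the gap if the Wasserstein diameters of the ambiguity sets tend to zero, a condition they call *vanishing ambiguity*. SMDPs have this property. The IMDPs built from reachable sets in [6] can lack it on uniform partitions. As [1] points out, this negative result concerns one procedure, and leaves open both non-uniform partitions and other choices of intervals. We therefore ask: "*can IMDPs match SMDPs if the partition and the intervals are chosen as well as possible?*"

Convergence of MDP and IMDP abstractions is known for Lipschitz or Gaussian transition densities [2]–[4], and has been extended to smooth densities estimated from data [5]. These arguments use regularity of the density that [1] does not assume. Work [7] proves that an SMDP is at least as tight as the reach-set IMDP on the same partition, and [8] extends the convergence theorem of [1] to unknown systems. Lower bounds are known for the cost of dynamic programming [9] and for the size of abstractions of deterministic systems [10], but neither compares classes of ambiguity sets. We know of no published result that separates IMDPs from SMDPs in size when the partition is free.

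We make three contributions.

1. Under the assumptions of [1], with state space $\mathbb R^n$, the IMDP class admits an asymptotically optimal abstraction procedure. For regular region boundaries it needs $\exp(O(\varepsilon^{-q}))$ states for any $q>\max\{2,n\}$, and $\exp(O(\varepsilon^{-2}))$ states suffice when the noise is additive.
2. For some stable linear systems with uniformly bounded noise densities, every sound IMDP on every Borel partition needs $\exp(\Omega(\varepsilon^{-2}))$ states. In dimension one, an SMDP for the same systems needs $O(1/\varepsilon)$.
3. For some nonlinear systems, every sound IMDP on a rectangular partition needs $\exp(\Omega(\varepsilon^{-n}/\log(1/\varepsilon)))$ states.

Several ideas come from other fields. The rate $\exp(\Theta(\varepsilon^{-2}))$ is that of the weak regularity lemma [11], [12]. As there, our upper bounds select a scale that carries little energy. Forcing a partition to resolve one scale after another follows Gowers [13]. The hard noise densities use the complex Riesz products of Salem and Zygmund [14], and the nonlinear example uses random hitting sets [15]. Lemma 2 is in the spirit of Dorronsoro's theorem [16] and starts from a form of Loeper's $H^{-1}$ estimate [17].

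## II. Basic Notation

We write $|A|$ for the volume of a Borel set and $\mathbf 1_A$ for its indicator. For a real function $g$, let $\operatorname{osc}_A g:=\sup_A g-\inf_A g$, with value $0$ if $A$ is empty. Coordinates are superscripts, so $x=(x^1,\dots,x^n)$. A *box* is a product of intervals. A dyadic cube of *level* $l$ has side $2^{-l}$. We set $e(t):=\exp(2\pi\mathrm i t)$, and a hat denotes a Fourier transform or coefficient. The positive constants $c,C$ may change from line to line.

## III. Problem Formulation

Consider the system

$$x_{t+1}=f(x_t,u_t,w_t),\qquad x_t\in\mathbb R^n,$$

where $u_t$ ranges over a finite set $U$ and the $w_t$ are i.i.d. with law $P_W$ on a compact set $W\subset\mathbb R^d$. Its transition kernel is $\mathcal T(\cdot\mid x,u)$. A finite Borel partition $R$ of $\mathbb R^n$ gives the regions of interest, one of which is the complement of the safe set $X_{\rm safe}$. The label $L(x)$ is constant on each region. Define

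$$X_{\rm abs}:=X_{\rm safe}\cup f(X_{\rm safe},U,W),\qquad \partial R:=\bigcup_{r\in R}\partial r,$$

$$\beta(t):=|\{y\in X_{\rm abs}:\operatorname{dist}(y,\partial R)\le t\}|.$$

The first three assumptions are those of [1].

**Assumption 1.** $X_{\rm safe}$ is compact and $|\partial R|=0$.

**Assumption 2.** Every $\mathcal T(\cdot\mid x,u)$ has a density $\tau(\cdot\mid x,u)\le\bar\tau$.

**Assumption 3.** $\|f(x,u,w)-f(x',u,w')\|\le L_f(\|x-x'\|+\|w-w'\|)$ for all arguments.

They imply $\beta(t)\to0$ as $t\to0$. To count states we also need a rate, which holds for polyhedral regions, for example.

**Assumption 4** (Regular boundaries). $\beta(t)\le L_Rt$ for all $t>0$.

The *data* of a system are $L_f$, $\bar\tau$, $L_R$, $\operatorname{diam}X_{\rm abs}$ and the numbers of actions and regions.

**Problem 1.** Fix the dimension $n$, a bound on the data and a horizon $T$. Consider a system and an LTL$_f$ formula $\square\mathfrak p_{\rm safe}\wedge\varphi'$. In the worst case, how many states does a sound IMDP need for its two probability bounds to differ by at most $\varepsilon$ at every initial state?

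*Overview of the Approach.* Every cell is both a source and a target of transitions. Splitting a source narrows its intervals. Splitting a target exposes finer variations of the density, and the IMDP treats these as independent. Section V shows that a bounded density cannot vary substantially at too many scales, so the conflict eventually ends. Section VI builds systems in which it lasts about as long as possible. Proofs are collected in the Appendix.

## IV. Abstractions and Their Guarantees

### A. IMDPs and SMDPs

A *partition* $B$ divides $X_{\rm abs}$ into finitely many nonempty Borel *cells*, each inside one region. The cell of $x$ is $b(x)$. The partition is *rectangular* if every cell is the intersection of a box with $r\cap X_{\rm abs}$ for some $r\in R$. The boxes may have any sizes and aspect ratios.

The cells are the states of the abstraction. Unlike [1], we do not require them to have interior points, as representative points do not affect the computed bounds. Each safe cell $b$ and action $u$ has a set $\Gamma_{b,u}$ of distributions on $B$. The abstraction is *sound* if $(\mathcal T(b'\mid x,u))_{b'\in B}\in\Gamma_{b,u}$ for all $x\in b$.

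**Definition 1** (IMDP). In an IMDP, $\Gamma_{b,u}$ consists of all distributions $\gamma$ with $\underline P(b,u,b')\le\gamma(b')\le\overline P(b,u,b')$ for every $b'$. The IMDP is *tight* if these endpoints are the infimum and supremum of $\mathcal T(b'\mid x,u)$ over $x\in b$. Its *width* is

$$D:=\max_{b,u}\sum_{b'}\big(\overline P(b,u,b')-\underline P(b,u,b')\big).$$

**Definition 2** (SMDP [7]). Partition $W$ into finitely many noise cells. The *cluster* of $(b,u,c)$ is the set of cells that meet $f(b,u,c)$. An element of $\Gamma_{b,u}$ distributes the mass $P_W(c)$ of each noise cell $c$ arbitrarily within its cluster.

### B. Robust Dynamic Programming

Let the automaton of the formula have initial state $z_{\rm init}$, transition map $\delta$ and accepting set $Z_{\rm acc}$. For a safe cell $b$, put $\underline V_t(b,z)=1$ if $z\in Z_{\rm acc}$. Otherwise put $\underline V_0(b,z)=0$ and

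$$\underline V_{t+1}(b,z)=\max_u\min_{\gamma\in\Gamma_{b,u}}\sum_{b'\subseteq X_{\rm safe}}\gamma(b')\,\underline V_t\big(b',\delta(z,L(b'))\big).$$

Define $\overline V_t$ with a maximum over $\gamma$ instead. The bounds $\underline p(x)$ and $\overline p(x)$ are the values of $\underline V_T$ and $\overline V_T$ at $(b(x),\delta(z_{\rm init},L(x)))$, and are zero outside $X_{\rm safe}$.

We call $\overline p(x)-\underline p(x)$ the *gap at $x$*, and its maximum over $x$ the *gap*. Algorithm 1 of [1] stops when the gap is at most $\varepsilon$. By [1, Prop. 1], a sequence of sound abstractions is asymptotically optimal exactly when its gap tends to zero for every formula and horizon.

In this section and the next, constants depend only on $n$, $T$, a bound on the data, and the exponents in the statement. We begin with two routine estimates. The second quantifies [1, Thm. 2] and is our benchmark.

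**Lemma 1.** A sound IMDP of width $D$ has gap at most $TD$. Its ambiguity sets have Wasserstein diameter at most $D\operatorname{diam}X_{\rm abs}$.

**Proposition 1.** Under Assumptions 1–4, an SMDP whose state and noise cells have diameter at most $\eta$ has gap at most $C\eta$. Hence $O(\varepsilon^{-n})$ states suffice for gap $\varepsilon$.

## V. Asymptotically Optimal IMDPs

For cubes $Q,Q'$ of levels $j,l\ge0$, define

$$o(Q,Q'):=|Q'|^{-1}\max_u\ \operatorname{osc}_{Q\cap X_{\rm safe}}\mathcal T(Q'\mid\cdot,u).$$

The next lemma bounds these relative interval lengths at all scales together.

**Lemma 2.** Let Assumptions 1–3 hold, and let $q>2$ and $n<\kappa<q$. Then $o(Q,Q')\le C2^{l-j}$. Moreover, some translate of the dyadic grid satisfies

$$\sum_{Q,Q'}2^{\kappa(j-l)}|Q||Q'|\,o(Q,Q')^q\le C,\tag{1}$$

where the sum is over all its cubes of nonnegative level.

**Theorem 1** (Asymptotic Optimality). Under Assumptions 1–3, there are rectangular partitions, with cell diameters tending to zero, whose tight IMDPs have width tending to zero. These IMDPs have vanishing ambiguity and are asymptotically optimal. If Assumption 4 also holds, then for every $q>\max\{2,n\}$ and $\varepsilon\in(0,1)$, gap $\varepsilon$ is attained on a rectangular partition with at most $\exp(C\varepsilon^{-q})$ cells.

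The proof picks a level that contributes little to (1) and subdivides only its exceptional cubes. Additive noise makes this subdivision unnecessary and removes the dimension from the exponent.

**Theorem 2** (Additive Noise). Let Assumptions 1–4 hold with $f(x,u,w)=f_0(x,u)+w$, and let $\varepsilon\in(0,1)$. The tight IMDP on some uniform grid, cut along the regions, has gap at most $\varepsilon$ and at most $\exp(C\varepsilon^{-2})$ states.

These results are consistent with [1, Thm. 4], since the reach-set intervals used there need not be tight.

## VI. Lower Bounds

Constants in this section depend at most on $n$. All examples have one action, horizon $T=3$, and regions

$$J:=[0,3)\times[0,1]^{n-1},\qquad G:=[3,4]\times[0,1]^{n-1},\qquad X_{\rm safe}:=J\cup G.$$

The task is to reach $G$ without first leaving $X_{\rm safe}$. For every $x\in J$, the examples satisfy

$$\tau(\cdot\mid x)\ge\tfrac1{12}\ \text{ a.e. on }J,\qquad \mathcal T(G\mid x)=\frac{21-x^1}{96}.\tag{2}$$

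Let $\Delta_t(x)$ be the gap at $x$ for horizon $t$, and let $Y$ be uniform on $J$. Let $\ell(y)$ be the diameter of the projection of $b(y)$ on the first axis. Put $I_0:=\{y\in J:y^1<1\}$ and $I_1:=\{y\in J:y^1\ge2\}$.

The following lemma is the only place where the lower bounds use the interval structure. It says that a small gap forbids having long intervals toward both high-value and low-value cells.

**Lemma 3.** Suppose (2) holds and a sound IMDP has $\Delta_3(x_0)\le\varepsilon$ at some $x_0\in J$. There are disjoint unions of cells $A_0,A_1\subseteq J$ such that:

- (a) $\mathbb E\Delta_2(Y)\le4\varepsilon$, $\ \mathbb E\ell(Y)\le C\varepsilon$, and $|A_i\triangle I_i|\le C\sqrt\varepsilon$ for $i=0,1$;
- (b) for every set $\Sigma$ of $m$ points in one cell $b\subseteq J$,

$$\min_{i\in\{0,1\}}\sum_{b'\subseteq A_i}\operatorname{osc}_\Sigma\mathcal T(b'\mid\cdot)\le48\,m\,\Delta_2(b).$$

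### A. Linear Systems and Arbitrary Cells

Let $s:\mathbb R\to[-1,1]$ be continuous and $1$-periodic, with mean zero. Define $\mathcal S_s$ by

$$x^1_{t+1}=\tfrac12x^1_t+w^1_t,\qquad x^i_{t+1}=w^i_t\quad(2\le i\le n).$$

The noise coordinates are independent. The first has density $(t+7+s(2t))/48$ on $[-2,4]$, and the others are uniform on $[0,1]$. This density takes values in $[1/12,1/4]$. Assumptions 1–4 hold with data independent of $s$, and integration gives (2).

**Lemma 4.** There is a constant $\theta\in(0,1)$ with the following property. Suppose

$$s(t)=s_{\rm lo}(t)+2a\sum_{k=0}^{K-1}\cos(2\pi4^kt)+s_{\rm re}(t),$$

where $0<a\le1$, $K\ge1/\theta$, $s_{\rm lo}$ is $1$-periodic and $F$-Lipschitz with $F\ge1$, and $\|\hat s_{\rm re}\|_{\ell^4}\le\theta a$. Then every sound IMDP of $\mathcal S_s$ with gap at most $\theta a/F$ at some $x_0\in J$ has at least $\frac12e^{K/16}$ states.

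The proof shows that if the cell of $y$ nearly determines $4^ky^1$ modulo $1$, then it nearly determines $4^{k+1}y^1$ modulo $1$. The difficulty is that arbitrary cells could be shaped to cancel the oscillation at a given frequency. We show that they cannot do so at many consecutive frequencies, which keeps errors from accumulating.

**Theorem 3** (Arbitrary Partitions).

- (a) For every sufficiently small $\varepsilon>0$, there is a trigonometric polynomial $s$ such that every sound IMDP of $\mathcal S_s$ with gap at most $\varepsilon$ at some $x_0\in J$ has at least $\exp(c\varepsilon^{-2})$ states.
- (b) Let $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. There are a single continuous $s$ and a sequence $\varepsilon_m\to0$ such that every sound IMDP of $\mathcal S_s$ with gap at most $\varepsilon_m$ at some $x_0\in J$ has at least $\exp(\omega(\varepsilon_m)\varepsilon_m^{-2})$ states.

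### B. Nonlinear Systems and Rectangular Cells

An interval must cover every point of its source cell. A nonlinear system can therefore create intervals of relative length $\varepsilon$ by misbehaving on roughly an $\varepsilon^n$ fraction of the states. This leaves room for about $\varepsilon^{-n}$ scales.

**Theorem 4** (Rectangular Partitions). For every $n$ and every sufficiently small $\varepsilon>0$, there is a system satisfying Assumptions 1–4, with data bounded in terms of $n$, for which the following holds. Every sound IMDP on a rectangular partition with gap at most $\varepsilon$ at some $x_0\in J$ has at least $\exp\big(c\,\varepsilon^{-n}/\log(1/\varepsilon)\big)$ states.

**Corollary 1** (Worst-Case Size). Fix $n$, $T\ge3$ and a sufficiently large bound on the data. Under Assumptions 1–4, as $\varepsilon\to0$, the answer to Problem 1 is:

- $\exp(\Theta(\varepsilon^{-2}))$ for additive noise, on rectangular or arbitrary partitions;
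- $\exp(\varepsilon^{-\max\{2,n\}+o(1)})$ for general dynamics on rectangular partitions, and also on arbitrary partitions if $n\le2$.

In particular, no refinement rule and no sound choice of intervals gives Algorithm 1 of [1] a worst-case IMDP size polynomial in $1/\varepsilon$.

**Remark 1.** The lower bounds are asymptotic, and their constants are very small. They use densities that oscillate at many scales, so they do not contradict polynomial bounds for densities with a fixed Lipschitz constant. They also rely on one partition serving all time steps, as in [1]. The upper bounds count states and do not address the cost of computing tight intervals. For $n\ge3$, non-additive noise and arbitrary cells, we only locate the exponent between $2$ and $n$.

## Appendix

### A. Proofs

**Proof of Lemma 1.** Any $\gamma,\gamma'\in\Gamma_{b,u}$ satisfy $\|\gamma-\gamma'\|_1\le D$, which gives the Wasserstein bound. If $0\le\underline V\le\overline V\le1$, then $\sum\gamma\overline V-\sum\gamma'\underline V\le\max(\overline V-\underline V)+D$. Taking maxima over actions preserves this bound. So $\max(\overline V_t-\underline V_t)$ grows by at most $D$ per step. ∎

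**Proof of Proposition 1.** Let $\omega_t(h)$ be the supremum of $\overline V_t(b(x),z)-\underline V_t(b(x'),z)$ over all $z$ and all safe $x,x'$ with $\|x-x'\|\le h$. Then $\omega_0=0$.

Take an action $u$ attaining $\overline V_{t+1}(b(x),z)$ and use it at $x'$ too. For $w$ in a noise cell $c$, the clusters of $(b(x),u,c)$ and $(b(x'),u,c)$ lie within $h':=L_f(h+2\eta)+\eta$ of $f(x,u,w)$. They lie in one common region unless $f(x,u,w)$ is within $h'$ of $\partial R$, an event of probability at most $\bar\tau L_Rh'$. Integrating over $w$ gives

$$\omega_{t+1}(h)\le\omega_t(2h')+\bar\tau L_Rh'.$$

Hence $\omega_T(0)\le C\eta$. A uniform grid cut along the regions gives the state count. ∎

**Proof of Lemma 2.** Fix an action $u$ and a jointly measurable version of the density. Put $\chi(x):=(1-\operatorname{dist}(x,X_{\rm safe}))_+$ and $\sigma(x,y):=\chi(x)\tau(y\mid x,u)$. Then $\|\sigma\|_2\le C$.

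*Step 1: a Fourier bound.* Let $g$ be a Schwartz function. Assumption 2 gives $\mathbb E|g(f(x,u,w))|\le\bar\tau^{1/2}\|g\|_2$, and the same holds for $\nabla g$. Integrating along the segment from $x$ to $x'$ yields

$$|\mathbb Eg(f(x,u,w))-\mathbb Eg(f(x',u,w))|\le L_f\bar\tau^{1/2}\|\nabla g\|_2\,\|x-x'\|.$$

Thus $x\mapsto\sigma(x,\cdot)$ is a compactly supported Lipschitz map into $H^{-1}(\mathbb R^n)$. Plancherel's theorem and Fatou's lemma, applied to its difference quotients, give

$$\iint|\hat\sigma(\xi,\zeta)|^2\Big(1+\frac{\|\xi\|^2}{(1+\|\zeta\|)^2}\Big)\,d\xi\,d\zeta\le C.\tag{3}$$

*Step 2: increments.* Define

$$m_l(x,y):=2^{nl}\int_{y+[0,2^{-l})^n}\sigma(x,y')\,dy'\in[0,\bar\tau].$$

If exactly one of $f(x,u,w)$ and $f(x',u,w)$ lies in a cube, the first is within $L_f\|x-x'\|$ of its boundary. Assumption 2 therefore shows that $m_l$ is $C2^l$-Lipschitz in $x$. This proves $o(Q,Q')\le C2^{l-j}$.

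For a coordinate vector $v$ and $t>0$, let $d_{l,t}(x,y):=m_l(x+t2^{-l}v,y)-m_l(x,y)$. For $0<\lambda<2$,

$$|\hat d_{l,t}|^2\le C\,(t2^{-l}\|\xi\|)^\lambda\min\Big\{1,\frac{4^l}{(1+\|\zeta\|)^2}\Big\}\,|\hat\sigma|^2.$$

The factors multiplying $|\hat\sigma|^2$ sum over $l\ge0$ to at most $C_\lambda\big(t\|\xi\|/(1+\|\zeta\|)\big)^\lambda$. By (3), $\sum_l\|d_{l,t}\|_2^2\le C_\lambda t^\lambda$. Also $\|d_{l,t}\|_\infty\le C\min\{1,t\}\le Ct^{\lambda/2}$. Taking $p=q\lambda/2$, we obtain

$$\sum_{l\ge0}\|d_{l,t}\|_q^q\le C_p\,t^p\qquad(0<p<q,\ t>0).\tag{4}$$

*Step 3: oscillations.* Let $O_{j,l}(x,y)$ be the oscillation of $m_l(\cdot,y)$ on $x+[-2^{-j},2^{-j}]^n$. We use Kolmogorov's chaining argument. For $i\ge0$, the lattice of spacing $2^{-j-i}$ in this cube has at most $C2^{ni}$ edges. Every point of the cube is the limit of a path from $x$ that uses at most $n$ edges of each lattice. The increment along an edge of lattice $i$ is a translate of some $d_{l,t}$ with $t=2^{l-j-i}$.

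Bound the largest increment in each lattice by the $\ell^q$ norm of all its increments. For $n<p<q$ and any integer $h$, Minkowski's inequality and (4) give

$$\Big(\sum_{j-l=h}\|O_{j,l}\|_q^q\Big)^{1/q}\le C\sum_{i\ge0}2^{(ni-p(h+i))/q}\le C2^{-ph/q}.$$

Use a fixed $p\in(\kappa,q)$ for $h\ge0$ and a fixed $p\in(n,\kappa)$ for $h<0$. Then

$$\sum_{j,l\ge0}2^{\kappa(j-l)}\|O_{j,l}\|_q^q\le C.\tag{5}$$

*Step 4: the grid.* Let $y_{Q'}$ be the lower corner of $Q'$. For every $x\in Q$, the quantity $o(Q,Q')^q$ is at most the sum over actions of $O_{j,l}(x,y_{Q'})^q$. Integrate over $x\in Q$, sum over cubes, and average over translates of the grid by vectors in $[0,1)^n$. The mean of the left side of (1) is then at most the sum over actions of the left side of (5). So some translate satisfies (1). ∎

**Proof of Theorem 1.** Fix $q>\max\{2,n\}$ and $\kappa\in(n,q)$, and use the grid of Lemma 2. Let $j,l$ denote the levels of $Q,Q'$. Define

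$$E_k(Q)^q:=\sum_{Q':\,l\ge k}2^{-\kappa(q-1)(l-k)}|Q'|\,o(Q,Q')^q,\qquad S_k:=\sum_{Q:\,j\ge k}2^{\kappa(j-k)}|Q|\,E_k(Q)^q.$$

The weight of a pair $(Q,Q')$ in $S_k$ is its weight in (1) times $2^{-\kappa(q-2)(l-k)}$. Since $q>2$, we get $\sum_{k\ge0}S_k\le C$. Let $\alpha=2^{-m}$ with $m\in\mathbb N$, and let $K=\lceil\alpha^{-q}\rceil$. Choose $k\in[K,2K)$ with $S_k\le C\alpha^q$.

Start from the level-$k$ cubes that meet $X_{\rm abs}$. Recursively split every cube of level below $k+m$ for which $E_k(Q)>\alpha$. Each cube of the final family $\mathcal Q$ is either an initial cube or a child of a split cube. Hence

$$\sum_{Q'\in\mathcal Q}2^{\kappa(l-k)}|Q'|\le C+2^\kappa\alpha^{-q}S_k\le C.\tag{6}$$

We claim that every $Q\in\mathcal Q$ satisfies

$$\sum_{Q'\in\mathcal Q}|Q'|\,o(Q,Q')\le C\alpha.$$

If $E_k(Q)\le\alpha$, this follows from (6) and Hölder's inequality. Otherwise $Q$ has level $k+m$, so $o(Q,Q')\le C\alpha2^{l-k}$, and it follows from (6) because $\kappa>1$.

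Take as cells the nonempty sets $Q\cap r\cap X_{\rm abs}$. A cube $Q'$ that misses $\partial R$ gives at most one cell, which has the same transition probability as $Q'$ from every safe state. The remaining cells have total volume at most $\beta(\sqrt n2^{-k})$, and each satisfies $\overline P(b,u,b')\le\bar\tau|b'|$. Therefore

$$D\le C\alpha+\bar\tau\beta(\sqrt n2^{-k}),$$

which tends to zero as $m\to\infty$. Under Assumption 4, $D\le C\alpha$. There are at most $C2^{n(2K+m)}\le\exp(C\alpha^{-q})$ cells. Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** Let $\rho\le\bar\tau$ be the noise density and $\rho_h(y):=h^{-n}\int_{y+[0,h)^n}\rho$. Put $M:=\sqrt n(L_f+1)$, and let $O_h(y)$ be the oscillation of $\rho_h$ on the closed ball of radius $Mh$ about $y$. We first show

$$\|O_h\|_2^2\le C\int|\hat\rho(\zeta)|^2\min\{\|h\zeta\|^2,\|h\zeta\|^{-1/2}\}\,d\zeta.\tag{7}$$

By scaling, assume $h=1$. Write $g^*(y):=\sup_{\|v\|\le M}|g(y+v)|$. If $\hat g$ is supported in a unit cube, then $g=g*\psi$, where $\psi$ is a modulation of a fixed Schwartz function. Thus $g^*\le|g|*\psi^*$ and $\|g^*\|_2\le C\|g\|_2$.

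Decompose $\rho_1=\sum_{\nu\in\mathbb Z^n}g_\nu$ along the frequency cubes $\Omega_\nu:=\nu+[-\frac12,\frac12)^n$. With $\Pi_\nu:=\prod_i(1+|\nu^i|)$, we have $\|g_\nu\|_2\le C\Pi_\nu^{-1}\|\hat\rho\|_{L^2(\Omega_\nu)}$. In particular, the series converges uniformly. Apply the preceding estimate to $\nabla g_0$ and to the other $g_\nu$:

$$\|O_1\|_2\le C\big\|\,\|\zeta\|\hat\rho\,\big\|_{L^2(\Omega_0)}+C\sum_{\nu\ne0}\Pi_\nu^{-1}\|\hat\rho\|_{L^2(\Omega_\nu)}.$$

Now $\sum_\nu\Pi_\nu^{-3/2}<\infty$, and $\Pi_\nu\ge c\|\zeta\|$ on $\Omega_\nu$. The Cauchy–Schwarz inequality gives (7).

Summing (7) over dyadic scales gives $\sum_k\|O_{2^{-k}}\|_2^2\le C$. The functions $O_h$ with $h\le1$ have uniformly bounded supports. So for every $K\ge1$ there is $h=2^{-k}$, with $K\le k<2K$, such that $\|O_h\|_1\le CK^{-1/2}$.

Use the grid of side $h$, and fix a safe cell $b$ and $x_b\in b$. Since $\mathcal T(Q'\mid x,u)=h^n\rho_h(y_{Q'}-f_0(x,u))$, the choice of $M$ gives

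$$\operatorname{osc}_b\mathcal T(Q'\mid\cdot,u)\le\int_{Q'}O_h\big(y-f_0(x_b,u)\big)\,dy.$$

Sum over $Q'$ and treat cubes that meet $\partial R$ as in the previous proof. This gives $D\le CK^{-1/2}$ with at most $C2^{2nK}$ cells. Take $K=\lceil C\varepsilon^{-2}\rceil$ and apply Lemma 1. ∎

**Proof of Lemma 3.** For this task the automaton state can be dropped: cells in $G$ have value $1$ and unsafe cells have value $0$. By soundness and (2),

$$\Delta_{t+1}(x)\ge\int_J\Delta_t(y)\tau(y\mid x)\,dy\ge\tfrac14\mathbb E\Delta_t(Y)\qquad(x\in J).\tag{8}$$

So $\mathbb E\Delta_2(Y)\le4\varepsilon$ and $\mathbb E\Delta_1(Y)\le16\varepsilon$. For every $x\in b\subseteq J$, the number $(21-x^1)/96$ lies between $\underline V_1(b)$ and $\overline V_1(b)$. Hence $\ell\le96\Delta_1$.

Choose a point $x_b$ in every cell $b\subseteq J$, and let $A_i$ be the union of the cells with $x_b\in I_i$. If $y\in A_i\triangle I_i$, then either $\ell(y)>\sqrt\varepsilon$ or $y^1$ is within $\sqrt\varepsilon$ of $\{1,2\}$. Markov's inequality finishes (a).

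For (b), put $V(b'):=(21-x_{b'}^1)/96$ on cells in $J$, with $V=1$ on $G$ and $V=0$ elsewhere. Then $\underline V_1\le V\le\overline V_1$. Every value of $V$ on $A_0$ exceeds every value on $A_1$ by at least $1/96$.

Let $\bar\gamma$ be the mean of the $m$ transition distributions from $\Sigma$, and set $d(b'):=m^{-1}\operatorname{osc}_\Sigma\mathcal T(b'\mid\cdot)$. Both numbers $\bar\gamma(b')\pm d(b')$ lie between the minimum and the maximum of $\mathcal T(b'\mid\cdot)$ on $\Sigma$. Let $d_i:=\sum_{b'\subseteq A_i}d(b')$ and $\mu:=\min\{d_0,d_1\}$. We may assume $\mu>0$. Define

$$v:=\mu\,d\,\big(\mathbf 1_{A_0}/d_0-\mathbf 1_{A_1}/d_1\big).$$

The entries of $v$ sum to zero and $|v|\le d$, so $\bar\gamma\pm v\in\Gamma_b$. Therefore $\Delta_2(b)\ge2\sum_{b'}v(b')V(b')\ge\mu/48$. ∎

**Proof of Lemma 4.** We will choose a large integer $M$, then a small $\eta$, then a small $\theta$. Constants $C$ do not depend on these choices. Apply Lemma 3 with $\varepsilon=\theta a/F\le\theta$.

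Given $Y$, let $Y'$ be uniform on $b(Y)$. The pair $(Y,Y')$ is exchangeable. Norms of random variables, and of functions on $J$, are taken with respect to these probability laws. Let $\Theta_k\in[-\frac12,\frac12]$ be $4^k(Y'^1-Y^1)$ minus the nearest integer. Almost surely, it changes sign when $Y$ and $Y'$ are exchanged. We will prove

$$\|\Theta_k\|_2\le\eta\qquad(0\le k\le K-M+1).\tag{9}$$

For $k=0$, we have $\|\Theta_0\|_2^2\le\mathbb E\ell(Y)\le C\theta$, which suffices for small $\theta$.

*Step 1: testing the intervals.* Let $e_\nu(y):=e(\nu y^1)$ and $\Lambda:=\{\pm4^k:0\le k<K\}$. For a function $g$ on $J$, put $\tilde g(\nu):=\int_Jg\,e_{-\nu}$. Bessel's inequality gives $\sum_{\nu\in\mathbb Z}|\tilde g(\nu)|^2\le9\|g\|_2^2$. Define

$$\mathsf Lg:=\sum_{\nu\in\Lambda}\tilde g(2\nu)e_\nu,\qquad \mathsf Rg(x):=\frac1a\int_Jg(y)\,s_{\rm re}(2y^1-x^1)\,dy.$$

Then

$$\|\mathsf Lg\|_4\le C\|\mathsf Lg\|_2\le C\|g\|_2,\qquad\|\mathsf Rg\|_4\le3\theta\|g\|_2.\tag{10}$$

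For the first bound, treat positive and negative frequencies separately, expand the square, and use that $4^k+4^{k'}$ determines $\{k,k'\}$. The bound on $\mathsf R$ follows from the Hausdorff–Young and Hölder inequalities.

Suppose $g_0,g_1$ are constant on cells and $|g_i|\le\mathbf 1_{A_i}$. The function $48\int_Jg_i(y)\tau(y\mid x)\,dy$ equals $a(\mathsf L+\mathsf R)g_i(x)$ plus a $CF$-Lipschitz function of $x^1$. Lemma 3(b), with $\Sigma=\{Y,Y'\}$, gives

$$\min_i\big|(\mathsf L+\mathsf R)g_i(Y)-(\mathsf L+\mathsf R)g_i(Y')\big|\le Z:=\frac Ca\big(\Delta_2(Y)+F\ell(Y)\big).\tag{11}$$

By Lemma 3(a), $\mathbb EZ\le C\theta$. Hence $\|\min\{2,Z\}\|_4\le C\theta^{1/4}$.

Now assume (9) for some $k\le K-M$, and write $\Theta=\Theta_k$. For $0\le j<M$, put $\nu_j:=4^{k+j}\in\Lambda$. Take $g_i$ to be $\mathbf 1_{A_i}$ times the cell average of $e_{2\nu_j}$, with value zero on null cells. Almost everywhere,

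$$g_i=\mathbf 1_{I_i}e_{2\nu_j}+(\mathbf 1_{A_i}-\mathbf 1_{I_i})e_{2\nu_j}+r_{i,j},$$

$$r_{i,j}(y):=\mathbf 1_{A_i}(y)\,e_{2\nu_j}(y)\,\mathbb E\big[e(2\cdot4^j\Theta)-1\mid Y=y\big].$$

We have $\mathsf L(\mathbf 1_{I_i}e_{2\nu_j})=e_{\nu_j}$. By (10) and Lemma 3(a),

$$\|(\mathsf L+\mathsf R)g_i-e_{\nu_j}\|_4\le C\theta^{1/4}+C\|\mathsf Lr_{i,j}\|_2.$$

Also $|e_{\nu_j}(Y)-e_{\nu_j}(Y')|=|e(4^j\Theta)-1|\le2$. The minimizing index in (11) is random, so we add the errors for both indices. This yields

$$\|e(4^j\Theta)-1\|_4\le C\theta^{1/4}+C\sum_i\|\mathsf Lr_{i,j}\|_2.\tag{12}$$

*Step 2: a fourth moment.* For $|t|\le\frac12$, we have $|e(t)-1|\ge4|t|$. Moreover, $\|r_{i,0}\|_2\le4\pi\eta$. If $\theta\le\eta^4$, then (12) with $j=0$ gives

$$\|\Theta\|_4\le C\eta.\tag{13}$$

*Step 3: a frequency with little cancellation.* Put $\xi_i(y):=\mathbf 1_{A_i}(y)\,\mathbb E[\Theta\mid Y=y]$. Then $\|\xi_i\|_2\le\eta$, and exchangeability gives $\tilde\xi_i(0)=0$. By Taylor's formula and (13),

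$$\|r_{i,j}-4\pi\mathrm i\,4^je_{2\nu_j}\xi_i\|_2\le C16^j\eta^2.$$

A nonzero integer has at most two representations $\nu-\nu_j$ with $\nu\in\Lambda$. Indeed, base-$4$ expansions with digits in $\{-2,-1,0,1\}$ are unique. Therefore

$$\sum_{j<M}\sum_i\|\mathsf L(e_{2\nu_j}\xi_i)\|_2^2=\sum_{j<M}\sum_i\sum_{\nu\in\Lambda}|\tilde\xi_i(2\nu-2\nu_j)|^2\le36\eta^2.$$

So some $j<M$ satisfies

$$\sum_i\|\mathsf Lr_{i,j}\|_2\le C4^j\eta/\sqrt M+C16^j\eta^2.\tag{14}$$

Considering separately the cases $4^j|\Theta|\le\frac12$ and $4^j|\Theta|>\frac12$ shows that

$$|\Theta|\le4^{-j-1}|e(4^j\Theta)-1|+2\cdot4^j\Theta^2.$$

Combining this with (12)–(14),

$$\|\Theta\|_2\le C\big(\eta/\sqrt M+4^M\eta^2+\theta^{1/4}\big).$$

Choose $M$, then $\eta\le1/12$, then $\theta\le\min\{\eta^4,1/(2M)\}$, so that the right side is at most $\eta/4$ and the case $k=0$ holds. Since $|\Theta_{k+1}|\le4|\Theta_k|$, this proves (9).

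*Step 4: counting cells.* Let $K':=\lceil K/2\rceil$. By (9), $\Pr[|\Theta_k|\ge\frac14]\le\frac18$ for $0\le k<K'$. Let $E$ be the $1$-periodic set of real $t$ for which $\operatorname{dist}(4^kt,\mathbb Z)\ge\frac14$ holds for at most $K'/4$ of these indices. Markov's inequality gives $\Pr[Y'^1-Y^1\in E]\ge\frac12$.

For $t$ uniform on $[0,1)$, the event $\operatorname{dist}(4^kt,\mathbb Z)\ge\frac14$ says, up to a null set, that the $(k+1)$-st base-$4$ digit is $1$ or $2$. These events are independent and have probability $\frac12$. Hoeffding's inequality gives $|E\cap[0,1)|\le e^{-K'/8}$. If there are $N$ cells, then summing over the non-null cells in $J$ gives

$$\frac12\le\sum_b\frac{|b|}3\cdot\frac{3e^{-K'/8}}{|b|}\le Ne^{-K/16}.\qquad∎$$

**Proof of Theorem 3.** Define

$$s_K(t):=\frac12\operatorname{Im}\prod_{k=0}^{K-1}\Big(1+\frac{\mathrm i}{\sqrt K}\cos(2\pi4^kt)\Big).$$

The product has modulus at most $(1+1/K)^{K/2}<2$, so $|s_K|\le1$. The sums $\sum_k\epsilon_k4^k$ with $\epsilon_k\in\{-1,0,1\}$ are distinct. Expanding the product shows that $s_K$ has mean zero and coefficient $a:=1/(4\sqrt K)$ at each frequency $\pm4^k$, $k<K$. All other coefficients have modulus at most $K^{-3/2}/16$.

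The coefficients have $\ell^2$ norm at most $1$, and $\|\cdot\|_{\ell^4}^2\le\|\cdot\|_{\ell^\infty}\|\cdot\|_{\ell^2}$. So the other coefficients have $\ell^4$ norm at most $aK^{-1/4}$, and $\|\hat s_K\|_{\ell^4}\le K^{-1/4}/2$.

For (a), take $K=\lfloor(\theta/(4\varepsilon))^2\rfloor$ and $s=s_K$. Then $\varepsilon\le\theta a$. For small $\varepsilon$, Lemma 4 applies with $s_{\rm lo}=0$ and $F=1$.

For (b), take $s=\sum_{m\ge1}2^{-m}s_{K_m}$, with $K_m$ chosen recursively. Let $F_m\ge1$ be a Lipschitz constant of the sum of the first $m-1$ terms. Put $a_m:=2^{-m}/(4\sqrt{K_m})$ and $\varepsilon_m:=\theta a_m/F_m$. The product $K_m\varepsilon_m^2$ does not depend on $K_m$. We can therefore take $K_m\ge32$ so large that

$$\omega(\varepsilon_m)\le K_m\varepsilon_m^2/32,\qquad K_m^{-1/4}\le\theta/2,\qquad K_m^{-1/4}\le\theta a_{m'}\ \text{ for all }m'<m.$$

For each $m$, apply Lemma 4 with the earlier terms as $s_{\rm lo}$. The remainder of term $m$ and the sum of all later terms each contribute at most $\theta a_m/2$ to $\|\hat s_{\rm re}\|_{\ell^4}$. The number of states is at least $\frac12e^{K_m/16}\ge e^{K_m/32}\ge\exp(\omega(\varepsilon_m)\varepsilon_m^{-2})$. ∎

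**Proof of Theorem 4.** *Step 1: the system.* Let the noise be uniform on $[0,5]\times[0,1]^{n-1}$. Take $K\ge n$, an amplitude $0<a\le1/(2n)$, and finite sets $Z_1,\dots,Z_K\subset J$, all specified below. Define

$$\phi_k(x):=\big(a2^{-k}-\operatorname{dist}(x,Z_k)\big)_+,\qquad H_i(x,t):=\max_{k\equiv i\ (\mathrm{mod}\ n)}\phi_k(x)\operatorname{dist}(2^kt,\mathbb Z).$$

Set $f^i(x,w):=w^i+H_i(x,w^i)$, except that for $w^1\ge3$ we set

$$f^1(x,w):=3+\frac{96\,(w^1-3)}{5\,(21-\bar x^1)},$$

where $\bar x^1$ is $x^1$ clipped to $[0,4]$.

Each $H_i$ is $\frac12$-Lipschitz in $x$, is $a$-Lipschitz in $t$, and vanishes at integer $t$. Each map $w^i\mapsto f^i$ is continuous, with slopes in $[\frac12,\frac32]$. So Assumptions 1–4 hold with data bounded in terms of $n$. The map $f(x,\cdot)$ sends $J$ onto $J$, where the density is at least $\frac15(1+a)^{-n}\ge\frac1{12}$. The formula for $w^1\ge3$ gives the second part of (2).

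Let $\Omega_k:=\{\phi_k>0\}$ and $\Omega:=\bigcup_k\Omega_k$. From a state outside $\Omega$, the density on $J$ is $\frac15$. Call $x\in Z_k$ *clean* if it lies in no $\Omega_{k'}$ with $k'\ne k$. From a clean point of $Z_k$, the density on $J$ alternates between $\frac15(1+a)^{-1}$ and $\frac15(1-a)^{-1}$. It is constant on slabs orthogonal to the axis $i\equiv k$, with $2^{k+1}$ slabs per unit length. For a box $b'$ inside one slab, the transition probabilities from these two kinds of state differ by at least $a|b'|/10$.

*Step 2: choosing the points.* Fix a power of two $\lambda$ with $12n\lambda\le\frac18$, and put $v_k:=(\lambda2^{-k-n-2})^n$. A *$k$-tile* is a product of half-open dyadic intervals of length at most $1$ that lies in $J$ and has volume $v_k$. For each $k\le K$ there are at most $(CK)^n$ shapes of tile, and the tiles of one shape have total volume $3$.

Put $P:=(n+2)\log K$. Let each $Z_k$ consist of $\lceil6P/v_k\rceil$ uniform points of $J$, all independent. Call a $k$-tile *missed* if at least half of it lies outside $\bigcup_{k'\ne k}\Omega_{k'}$, yet it contains no clean point of $Z_k$. Conditionally on the other sets $Z_{k'}$, this has probability at most $(1-v_k/6)^{6P/v_k}\le e^{-P}$. The expected total volume of missed tiles is thus at most $3K(CK)^ne^{-P}\le C/K$.

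For every outcome, $|\Omega|\le CKPa^n$. Choose

$$a:=c_0(K\log K)^{-1/n}$$

with $c_0$ small. For large $K$, we can fix an outcome in which the union $E$ of $\Omega$ and all missed tiles has $|E|\le4^{-n}/16$. This defines the system independently of any partition.

*Step 3: the scale of a partition.* Consider a sound IMDP on a rectangular partition, with $N$ cells and gap at most $\varepsilon$ at some $x_0\in J$. Its cells in $J$ are boxes. For small $\varepsilon$, Lemma 3 gives $|A_i|\ge\frac12$. Let $\mu_i$ be a median of $|b(y)|$ for $y$ uniform on $A_i$, and let $\mu:=\max\{\mu_0,\mu_1\}>0$. Then:

- the cells in $J$ of volume at least $\mu$ have total volume at least $\frac14$;
- in each $A_i$, the cells of volume at most $\mu$ have total volume at least $\frac14$.

The second fact gives $N\ge1/(4\mu)$. The first, with $|b(y)|\le\ell(y)$, gives $\mu\le C\varepsilon$.

Let $k^*$ be the largest integer with $\mu^{1/n}\le\lambda2^{-k^*}$. For small $\varepsilon$, we have $k^*\ge n$. If $k^*>K$, then $N\ge2^K$. Suppose instead that $k^*\le K$, and consider the $n$ levels $k^*-n<k\le k^*$. They cover all coordinate directions, and each satisfies $v_k\le4^{-n}\mu$.

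*Step 4: the gap.* The cells with $|b\cap E|\ge4^{-n}|b|/2$ have total volume at most $\frac18$. Hence the cells in $J$ with $|b|\ge\mu$ and $|b\cap E|<4^{-n}|b|/2$ have total volume at least $\frac18$. Fix such a cell $b$.

It contains a dyadic box of volume at least $4^{-n}|b|$, less than half of which lies in $E$. For each of the $n$ levels $k$, this dyadic box is a disjoint union of $k$-tiles. One of these tiles has less than half its volume in $E$. That tile is not missed and lies mostly outside $\Omega$, so it contains a clean point of $Z_k$. Let $\Sigma\subset b$ consist of these $n$ clean points and one point outside $\Omega$.

A box $b'$ with $|b'|\le\mu$ has a side of length at most $\mu^{1/n}$, say along axis $i$. This length is at most $\lambda2^{-k}$ for our level $k\equiv i$. For each $i$, the boxes of this kind that cross a level-$k$ slab boundary have total volume at most $3\cdot2^{k+1}\cdot2\lambda2^{-k}=12\lambda$. After discarding them for all $i$, each of $A_0,A_1$ retains boxes of total volume at least $\frac18$, all satisfying

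$$\operatorname{osc}_\Sigma\mathcal T(b'\mid\cdot)\ge a|b'|/10.$$

Lemma 3(b) gives $\Delta_2(b)\ge ca$. Averaging over the cells $b$ above and using Lemma 3(a), we obtain

$$\varepsilon\ge c(K\log K)^{-1/n}.$$

This is false for $K=\lfloor c_1\varepsilon^{-n}/\log(1/\varepsilon)\rfloor$ with $c_1$ small enough. For that $K$ we must have $k^*>K$, and so $N\ge2^K$. ∎

**Proof of Corollary 1.** Theorems 1 and 2 give the upper bounds. Theorems 3(a) and 4 give the lower bounds for $T=3$. For larger $T$, inequality (8) gives $\min_J\Delta_3\le4^{T-3}\min_J\Delta_T$, so the same theorems apply with $4^{T-3}\varepsilon$ in place of $\varepsilon$. ∎
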